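# The Distributed Block Proximal Method Tolerates Every Wake-Up Schedule If and Only If Blocks Are Drawn Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Distributed Block Proximal Method of Farina and Notarstefano, each agent wakes up at random and updates one block of its estimate, drawn from a distribution of its own choice. We keep the independent block draws and ask whether the wake-ups need to be random. On every strongly connected network with at least two agents, the method tolerates all wake-up schedules if and only if every agent draws its blocks uniformly. For uniform draws, we prove an error bound that depends on the schedule only through the number of rounds in which all agents have woken up. If even one agent draws non-uniformly, there are a schedule of period two and a polyhedral problem on which the cost tends to infinity almost surely. For every periodic schedule, a finite linear-algebraic test decides whether such a problem exists. Finally, a relaxation of the update restores the guarantee for non-uniform, and even adaptive, probabilities.

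## 1 Introduction

Consider $N$ agents that communicate over a directed graph in order to solve

$$
\min_{x\in X}\ f(x)=\sum_{i=1}^N f_i(x). \tag{1}
$$

Agent $i$ has access to the convex, possibly nonsmooth function $f_i$. The variable consists of $B$ blocks, and a message carries only one of them.

The method of Farina and Notarstefano [1] makes two random choices at each iteration. Agent $i$ wakes up with probability $p_{i,on}$, and then selects block $\ell$ with probability $p_{i,\ell}$. Both probabilities are chosen locally, and neither affects the limiting cost. An agent can always draw its blocks at random, but its wake-up times are often dictated by a clock or a duty cycle. This raises the following question.

> Are the agents still free to choose their block probabilities when the wake-ups follow a prescribed schedule?

Three lines of work bear on it.

*Block subgradient algorithms*: Centralized methods with independent block draws are analyzed in [3, 4, 5], and non-uniform probabilities are used in [3, 4] to improve the bounds. The distributed results in [1, 2] allow arbitrary positive block probabilities, but require i.i.d. wake-ups.

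*Asynchronous distributed algorithms*: Deterministic schedules go back to [6], and are usually assumed to have bounded gaps between updates. In gradient-push methods, unequal speeds bias the limit towards the fast agents [7], which can be corrected through the stepsizes [8]. General patterns of computation and communication are studied in [9]. Closest to our positive result is [10], which removes all bounds on gaps and delays for strongly convex composite problems on undirected graphs. For merely convex problems it keeps such bounds. In these works, the agents do not sample blocks.

*Tools from related problems*: We weight the agents by an absolute probability sequence, as in [6, 11]. The decomposition of a Markov chain into excursions was used for incremental subgradient methods in [12], and we apply it to a walk that runs backwards in time. Relaxing an update in inverse proportion to its probability appears in [13]. The nonconvergence of Adam [14] is an earlier example of a failure caused by correlation between gradients and effective stepsizes.

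In this paper, we answer the question for every network and every choice of block probabilities.

- With uniform draws, the unmodified method reaches error $O(\sqrt{B/K})$ after $K$ rounds, under any schedule (Theorem 1). Neither bounded gaps, smoothness nor strong convexity is needed. A relaxed update extends the result to adaptive probabilities.
- A periodic schedule is either *balanced* for the given probabilities, in which case the method converges on every problem (Theorem 2), or it makes the method diverge on some polyhedral problem (Theorem 3).
- Uniform draws are the only ones that tolerate all schedules (Corollary 1).

In our counterexamples, all the $f_i$ have the same unique minimizer. The failure is therefore different from the known bias towards fast agents.

Section 2 contains the set-up. Section 3 describes the method and defines balance, and Section 4 discusses special instances. The analysis is in Section 5, followed by a worked example in Section 6 and conclusions in Section 7.

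## 2 Set-up and preliminaries

### 2.1 Notation and definitions

The $\ell$-th block of $x_i$ is $x_{i,\ell}$. A superscript $t$ denotes an iteration, and $(\mu)^t$ denotes a power. For a list of vectors $z=(z_1,\dots,z_N)$, let $d(z)=\max_{i,j}\|z_i-z_j\|$. As in [1], let

$$
f_{best}(x_k^T)=\min_{t\le T}\mathbb E f(x_k^t).
$$

A *schedule* is a deterministic array $s_i^t\in\{0,1\}$, where $s_i^t=1$ means that agent $i$ is awake at iteration $t$. A *round* is a time interval in which every agent is awake at least once. We denote by $K(T)$ the largest number of disjoint rounds in $[0,T)$. A schedule is *periodic* if it has a period $P$ and each agent $i$ wakes up $m_i\ge1$ times per period.

### 2.2 Distributed stochastic optimization set-up

The following two assumptions hold throughout.

**Assumption 1 (Problem structure).** The set $X=X_1\times\dots\times X_B$ is closed and convex, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and (1) has a solution $x^\star$. When queried at $y\in X$, the oracle of agent $i$ returns a vector $g$ such that, conditionally on the past, $\mathbb Eg\in\partial f_i(y)$ and $\mathbb E\|g\|^2\le G^2$. The initial estimates lie in $X$ and satisfy $\mathbb E\|x_i^0-x^\star\|^2\le R^2$.

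**Assumption 2 (Communication structure).** The weight matrix $W=(w_{ij})$ is doubly stochastic and irreducible, and $\eta=\min_i w_{ii}>0$. Agent $i$ receives from agent $j$ when $w_{ij}>0$.

Each $f_i$ is thus $G$-Lipschitz on $X$. We write $F_i=f_i-f_i(x^\star)$ and $F=\sum_iF_i$.

### 2.3 Preliminary results

Let $H$ be the maximum, over $i$ and $j$, of the expected time that the Markov chain $W$ takes to go from $i$ to $j$ in at least one step.

**Lemma 1.** Let $\rho\in(0,1]$ and $Q=I-\rho(I-W)$. Start the chain $Q$ at $k$, and let $\lambda$ be its first return time. During the steps $0,\dots,\lambda-1$, each state is visited once on average, so that $\mathbb E\lambda=N$. From any state, the expected time to the next visit to $k$ is at most $H/\rho$. Moreover, $\mathbb E\lambda^2\le 2NH/\rho$.

*Proof.* The expected numbers of visits form the invariant measure that equals one at $k$ [15, Section 1.7], and $Q$ is doubly stochastic. Passing from $W$ to $Q$ divides the hitting times between distinct states by $\rho$, while the mean return time remains $N\le H$. The last claim follows from $\lambda^2\le2\sum_{n<\lambda}(\lambda-n)$ and the Markov property. ∎

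## 3 Distributed Block Proximal Method with scheduled wake-ups

We use the method of [1] with the Euclidean proximal mapping.

**Algorithm 1.** At iteration $t$, each agent with $s_i^t=1$ computes

$$
y_i^t=\sum_jw_{ij}x_j^t,\qquad v_i^t=\operatorname{proj}_X(y_i^t-\alpha^tg_i^t),
$$

where $g_i^t$ is the oracle's answer at $y_i^t$. It draws a block $\ell=\ell_i^t$, sets $x_{i,\ell}^{t+1}=v_{i,\ell}^t$, and broadcasts this block. Its other blocks, and the estimates of idle agents, do not change.

**Assumption 3 (Block draws).** We have $\mathbb P(\ell_i^t=\ell)=p_{i,\ell}>0$. The draws of iteration $t$ are independent of each other, of the past, and of the subgradients of iteration $t$.

This assumption is in force whenever we refer to Algorithm 1. Agent $i$ is called *uniform* if $p_{i,\ell}=1/B$ for all $\ell$.

*Remark 1.* Agent-dependent stepsizes are allowed in [1], but in general they change the objective. For example, take $X=\mathbb R^n$, $B=1$, $w_{ij}=1/N$ and all agents awake. The average estimate then follows a subgradient method for $\sum_i\alpha_if_i$. We therefore use, and quote [1] for, a common stepsize.

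**Lemma 2.** For an awake agent, let $J_i^t=\sum_jw_{ij}\|x_j^t-y_i^t\|^2$. Then $\|x_i^t-y_i^t\|^2\le J_i^t/\eta$, $\ \mathbb E\|v_i^t-y_i^t\|^2\le(\alpha^tG)^2$, and

$$
\mathbb E\|v_i^t-x^\star\|^2\le\sum_jw_{ij}\mathbb E\|x_j^t-x^\star\|^2-\mathbb EJ_i^t-2\alpha^t\mathbb EF_i(y_i^t)+(\alpha^tG)^2.
$$

*Proof.* The first claim follows from $w_{ii}\ge\eta$. The others follow from nonexpansiveness of the projection, the subgradient inequality, and the identity $\|y_i^t-x^\star\|^2=\sum_jw_{ij}\|x_j^t-x^\star\|^2-J_i^t$. ∎

Let $D_\ell^t$ be the diagonal $0$–$1$ matrix that marks the agents updating block $\ell$ at iteration $t$. The averaging on this block is performed by the row-stochastic matrix

$$
W_\ell^t=I-D_\ell^t(I-W).
$$

Suppose that the schedule is periodic. The product of the matrices $\mathbb EW_\ell^t$ over a period is positive wherever $W$ is. By the Perron–Frobenius theorem, the $P$-periodic solutions of $\psi_\ell^t=\psi_\ell^{t+1}\mathbb EW_\ell^t$ are the multiples of one sequence of positive row vectors. Define

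$$
\kappa_{i,\ell}^t=s_i^t\,p_{i,\ell}\,\psi_{i,\ell}^{t+1},
\qquad\text{so that}\qquad
\psi_\ell^t=\psi_\ell^{t+1}-\kappa_\ell^t(I-W). \tag{2}
$$

We call $\kappa_{i,\ell}^t$ the *influence* of the wake-up $(i,t)$ on block $\ell$. It measures the mean lasting effect of a subgradient computed at that wake-up.

Summing (2) over a period shows that $\sum_{t<P}\kappa_\ell^t$ is a left fixed vector of $W$, and hence has equal entries. We normalize $\psi_\ell$ so that

$$
\sum_{t<P}\kappa_{i,\ell}^t=1\qquad\text{for all }i,\ell. \tag{3}
$$

Thus all agents have the same total influence, whatever their speeds. However, the way in which an agent's influence is divided among its wake-ups may depend on the block.

**Definition.** A periodic schedule is *balanced* for the given block probabilities if $\kappa_{i,\ell}^t$ does not depend on $\ell$.

**Lemma 3.**

(i) A periodic schedule is balanced if and only if $\kappa_{i,1}^t=1/m_i$ at every wake-up of every non-uniform agent.

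(ii) Let $n_j(t,t']$ count the wake-ups of agent $j$ in $(t,t']$. The schedule is balanced if

$$
\sum_jw_{ji}\frac{n_j(t,t']}{m_j}=\frac1{m_i} \tag{4}
$$

for every $i$ and all consecutive wake-ups $t<t'$ of $i$. If all agents are non-uniform, this condition is also necessary.

*Proof.* (i) Under balance, (2) shows that $\psi_{i,\ell}^{t+1}-\psi_{i,1}^{t+1}$ is constant in $t$. At a wake-up of $i$, this difference equals $\kappa_{i,1}^t(1/p_{i,\ell}-1/p_{i,1})$. For a non-uniform agent, the second factor is nonzero for some $\ell$. Hence $\kappa_{i,1}^t$ is the same at all its wake-ups, and (3) gives the value. Conversely, under the stated condition,

$$
\psi_{i,\ell}^t=\psi_{i,1}^t+\frac1{m_i}\Big(\frac1{p_{i,\ell}}-\frac1{p_{i,1}}\Big)
$$

solves (2)–(3) with $\kappa_\ell=\kappa_1$, and the solution is unique.

(ii) Summing (2) between consecutive wake-ups of $i$ gives

$$
\psi_{i,\ell}^{t+1}-\psi_{i,\ell}^{t'+1}=-\kappa_{i,\ell}^{t'}+\sum_{t<\tau\le t'}\sum_jw_{ji}\kappa_{j,\ell}^\tau. \tag{5}
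$$

The choice $\kappa_{i,\ell}^t=s_i^t/m_i$ requires $\psi_{i,\ell}^{t+1}=1/(m_ip_{i,\ell})$ at every wake-up. It therefore extends to a solution of (2) exactly when the right-hand side of (5) vanishes, which is (4). If all agents are non-uniform, balance forces this choice by (i). ∎

## 4 Special instances

### 4.1 Uniform probabilities and a relaxed method

If all agents are uniform, every periodic schedule is balanced. Non-uniform agents can imitate uniform ones by relaxing their updates.

**Algorithm 2.** Fix $\rho\in(0,1/B]$. Proceed as in Algorithm 1, but draw $\ell=\ell_i^t$ with conditional probabilities $p_{i,\ell}^t\ge\rho$, which may depend on the past and on the current subgradients. Then set

$$
x_{i,\ell}^{t+1}=x_{i,\ell}^t+\frac{\rho}{p_{i,\ell}^t}\,(v_{i,\ell}^t-x_{i,\ell}^t).
$$

Each message still contains one block. For $\rho=1/B$, this is Algorithm 1 with uniform agents.

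### 4.2 One wake-up per period

If $m_i=1$ for all $i$, then (3) implies balance for all block probabilities. This covers synchronous operation and round robin in any fixed order.

### 4.3 Agents with different speeds

Let $N\ge2$ and let agent $i$ be non-uniform. Suppose that $i$ is always awake and the other agents are awake only at even iterations. This schedule is unbalanced. Otherwise, Lemma 3(i) would make $\psi_{i,1}^t$ constant, and (2) at an odd iteration would give $w_{ii}=1$, contradicting irreducibility.

Much smaller differences in speed can have the same effect. Suppose that all agents are non-uniform and always awake, except that agent $j$ skips one iteration in every $P\ge2$. Then (4) fails for each $i\ne j$ with $w_{ji}>0$, because its left-hand side takes two different values.

## 5 Algorithm analysis

We first study the averaging dynamics under a periodic schedule. We then prove the two convergence results, and finally construct the counterexamples.

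### 5.1 Dynamic consensus under a periodic schedule

**Lemma 4.** Let the schedule be periodic and let Assumption 3 hold. Suppose that $z^{t+1}=W_\ell^tz^t+e^t$, where $z^t$ is independent of the draws from iteration $t$ onwards. There are $C<\infty$ and $\mu\in(0,1)$, depending only on $W$, the schedule and the probabilities, such that

$$
\|d(z^t)\|_{L^2}\le C(\mu)^t\|d(z^0)\|_{L^2}+C\sum_{\tau<t}(\mu)^{t-\tau}\big\|\max_j\|e_j^\tau\|\big\|_{L^2}.
$$

*Proof.* A stochastic matrix does not increase $d$, and a positive one contracts it strictly. With probability bounded away from zero, all draws in $[t,t+NP)$ equal $\ell$. On this event, which is independent of $z^t$, the product of the matrices $W_\ell^\tau$ over the interval is one of finitely many positive matrices. Hence, for some $\mu_0<1$,

$$
\|d(z^{t+NP})\|_{L^2}\le\mu_0\|d(z^t)\|_{L^2}+2\sum_{t\le\tau<t+NP}\big\|\max_j\|e_j^\tau\|\big\|_{L^2}.
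$$

The same bound holds on shorter intervals with $1$ in place of $\mu_0$. Iterating proves the claim. ∎

Suppose now that the schedule is unbalanced. After relabeling the blocks, some agent $i$ has $\kappa_{i,1}^t\ne\kappa_{i,2}^t$ for some $t$. Put $M=m_i$, which is at least $2$ by (3). Let $q^t\in\mathbb Z_M$ be the number of wake-ups of $i$ before iteration $t$, modulo $M$.

Two distinct probability vectors are linearly independent. Hence there is a function $\beta:\mathbb Z_M\to[-1,1]$ such that

$$
\sum_{t<P}\kappa_{i,1}^t\beta(q^t)>0>\sum_{t<P}\kappa_{i,2}^t\beta(q^t). \tag{6}
$$

Let $\mathbf e_i$ be the $i$-th unit vector of $\mathbb R^N$, and consider the system

$$
Z_\ell^{t+1}=W_\ell^tZ_\ell^t+(-1)^\ell\beta(q^t)D_\ell^t\mathbf e_i,\qquad Z_\ell^0=0,\qquad\ell=1,2. \tag{7}
$$

It describes two scalar blocks on which agent $i$ uses the gradient $(\beta,-\beta)$. Although the entries of this gradient sum to zero, both blocks drift downwards.

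**Lemma 5.** There are a multiple $L$ of $P$ and $\varepsilon>0$ such that $\mathbb E\max_{j,\ell}Z_{j,\ell}^L=-2\varepsilon L$.

*Proof.* The sum $S_\ell$ of the entries of $\psi_\ell^t$ does not depend on $t$. The weighted mean $\bar Z_\ell^t=\psi_\ell^tZ_\ell^t/S_\ell$ satisfies

$$
\mathbb E[\bar Z_\ell^{t+1}\mid\text{past}]=\bar Z_\ell^t+(-1)^\ell\kappa_{i,\ell}^t\beta(q^t)/S_\ell.
$$

By (6), the drift over a period is negative for both blocks. Moreover, $|\bar Z_\ell^{t+1}-\bar Z_\ell^t|\le d(Z_\ell^t)+1$, which is bounded in $L^2$ by Lemma 4. The martingale part of $\bar Z_\ell^t$ is therefore $O(\sqrt t)$ in $L^2$. Since $\max_jZ_{j,\ell}^t\le\bar Z_\ell^t+d(Z_\ell^t)$, we obtain $\mathbb E\max_{j,\ell}Z_{j,\ell}^t\le-ct+O(\sqrt t)$ for some $c>0$. ∎

### 5.2 Optimality

#### 5.2.1 Arbitrary schedules

**Theorem 1.** Run Algorithm 2 with a constant stepsize $\alpha$ under any schedule. For every agent $k$ and every $T$ with $K=K(T)\ge1$,

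$$
\frac{f_{best}(x_k^T)-f(x^\star)}N\le\frac{R^2}{2\alpha\rho K}+\frac{GRH}{\rho K}+\frac{29\,\alpha G^2H}\eta. \tag{8}
$$

In particular, (8) holds with $\rho=1/B$ for Algorithm 1 with uniform agents.

*Proof.* **The backward walk.** Let $I_0=k,I_1,I_2,\dots$ be a Markov chain with matrix $Q=I-\rho(I-W)$, independent of the run of the algorithm. Put $t_{-1}=T$, and let $t_n$ be the last wake-up of agent $I_n$ strictly before $t_{n-1}$. Let $\nu$ be the first $n$ for which there is no such wake-up. Then $\nu$ is a stopping time of the chain. Since every agent wakes up in every round, $K\le\nu\le T$.

Define $\chi_n=x_{I_n}^{t_{n-1}}$ for $n\le\nu$, and $\chi_n=\chi_\nu$ for $n>\nu$. Idle agents do not move, so

$$
\chi_n=x_{I_n}^{t_n+1}\quad(n<\nu),\qquad\chi_\nu=x_{I_\nu}^0.
$$

For $n<\nu$, write $x_n,y_n,v_n,J_n$ for the quantities of agent $I_n$ at iteration $t_n$. Let $\nu'=\min\{n\ge\nu:I_n=k\}$, and set

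$$
\Delta=\rho\,\mathbb E\nu'\ge\rho K,\qquad\mathcal J=\rho\,\mathbb E\sum_{n<\nu}J_n.
$$

**Descent along the walk.** At a wake-up $(i,t)$, convexity on each block gives

$$
\mathbb E\|x_i^{t+1}-x^\star\|^2\le(1-\rho)\mathbb E\|x_i^t-x^\star\|^2+\rho\,\mathbb E\|v_i^t-x^\star\|^2.
$$

After substituting Lemma 2, the squared distances on the right carry the weights $Q_{ij}$. The inequalities therefore telescope along the walk, and yield

$$
\rho\,\mathbb E\sum_{n<\nu}F_{I_n}(y_n)\le\frac{R^2-\mathcal J}{2\alpha}+\frac{\alpha G^2\Delta}2.
$$

Each block of $\chi_n$ lies between the corresponding blocks of $x_n$ and $v_n$, so $\|\chi_n-y_n\|\le\|x_n-y_n\|+\|v_n-y_n\|$. Also, $\mathbb E(\nu'-\nu)\le H/\rho$ by Lemma 1. Lemma 2 and the Cauchy–Schwarz inequality now give

$$
\rho\,\mathbb E\sum_{n<\nu'}F_{I_n}(\chi_n)\le\frac{R^2-\mathcal J}{2\alpha}+\frac{3\alpha G^2\Delta}2+G\sqrt{\Delta\mathcal J/\eta}+GRH. \tag{9}
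$$

**Excursions.** The interval $[0,\nu')$ is the union of the excursions from $k$ that start before $\nu$. By Wald's identity and Lemma 1, their expected number is $\Delta/(\rho N)$, and their lengths $\lambda_w$ satisfy

$$
\rho^2\,\mathbb E\sum_w\lambda_w^2\le2H\Delta. \tag{10}
$$

Let $\sigma(n)$ be the start of the excursion containing $n$. Given the run of the algorithm and the walk up to the start $\sigma$ of an excursion, the vector $\chi_\sigma$ is fixed. By Lemma 1, the sum of $F_{I_n}(\chi_\sigma)$ over that excursion has conditional mean $F(\chi_\sigma)$. Moreover, $\chi_\sigma$ is an estimate of agent $k$ at a time determined by the walk alone. Consequently,

$$
\frac\Delta N\big(f_{best}(x_k^T)-f(x^\star)\big)\le\rho\,\mathbb E\sum_{n<\nu'}F_{I_n}(\chi_n)+\rho G\,\mathbb E\sum_{n<\nu'}\|\chi_n-\chi_{\sigma(n)}\|. \tag{11}
$$

**Movement within an excursion.** For $n<\nu$, write $\chi_n-\chi_{n+1}=a_n+b_n+c_n$, where

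$$
a_n=x_n+\rho(y_n-x_n)-\chi_{n+1},\qquad b_n=\chi_n-x_n-\rho(v_n-x_n),\qquad c_n=\rho(v_n-y_n).
$$

Set these three terms to zero for $n\ge\nu$.

Given the run of the algorithm, the $a_n$ are martingale differences of the walk. The conditional variance of $a_n$ is at most the conditional mean of $\|\chi_{n+1}-x_n\|^2$, which is $\rho(J_n+\|x_n-y_n\|^2)$. Hence $\mathbb E\sum\|a_n\|^2\le2\mathcal J/\eta$.

Given the walk, the $b_n$ are orthogonal, because they are the centered effects of block draws at distinct iterations. They satisfy $\mathbb E\|b_n\|^2\le\rho\,\mathbb E\|v_n-x_n\|^2$, because $p_{i,\ell}^t\ge\rho$. Hence $\mathbb E\sum\|b_n\|^2\le2\mathcal J/\eta+2\alpha^2G^2\Delta$. Given the walk, we also have $\mathbb E\|c_n\|\le\rho\alpha G$.

On each excursion, bound the partial sums of the $a_n$ by Doob's $L^2$ maximal inequality, those of the $b_n$ by orthogonality, and those of the $c_n$ by the triangle inequality. Cauchy–Schwarz and (10) give

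$$
\begin{aligned}
\rho\,\mathbb E\sum_{n<\nu'}\|\chi_n-\chi_{\sigma(n)}\|
&\le\sqrt{2H\Delta}\Big(2\sqrt{2\mathcal J/\eta}+\sqrt{2\mathcal J/\eta+2\alpha^2G^2\Delta}\Big)+\alpha GH\Delta\\
&\le6\sqrt{H\Delta\mathcal J/\eta}+3\alpha GH\Delta.
\end{aligned}
$$

Together with (9), this bounds the right-hand side of (11) by

$$
\frac{R^2-\mathcal J}{2\alpha}+GRH+\frac92\alpha G^2H\Delta+7G\sqrt{H\Delta\mathcal J/\eta}.
$$

The last term is at most $\mathcal J/(2\alpha)+49\alpha G^2H\Delta/(2\eta)$. Dividing by $\Delta\ge\rho K$ proves (8). ∎

For uniform agents and the best constant stepsize, the right-hand side of (8) is

$$
O\Big(GR\sqrt{\frac{BH}{\eta K}}+\frac{GRBH}K\Big).
$$

The number of blocks thus enters only through $K/B$, in agreement with the time normalization used in the experiments of [1].

#### 5.2.2 Balanced periodic schedules

**Theorem 2.** Run Algorithm 1 under a balanced periodic schedule, with positive nonincreasing stepsizes. There is a constant $C$, independent of the stepsizes, such that for every agent $k$ and every positive multiple $T$ of $P$,

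$$
f_{best}(x_k^T)-f(x^\star)\le C\,\frac{1+\sum_{t<T}(\alpha^t)^2}{\sum_{t<T}\alpha^t}.
$$

*Proof.* The value of $C$ may change from line to line. Write $\kappa_i^t$ for the common influence, and let

$$
V^t=\sum_{i,\ell}\psi_{i,\ell}^t\,\mathbb E\|x_{i,\ell}^t-x_\ell^\star\|^2.
$$

This is a periodic counterpart of the Lyapunov function of [1]. By (2), balance and Lemma 2,

$$
\begin{aligned}
V^{t+1}-V^t&=\sum_i\kappa_i^t\Big(\mathbb E\|v_i^t-x^\star\|^2-\sum_jw_{ij}\mathbb E\|x_j^t-x^\star\|^2\Big)\\
&\le-2\alpha^t\sum_i\kappa_i^t\,\mathbb EF_i(y_i^t)+N(\alpha^tG)^2.
\end{aligned} \tag{12}
$$

Let $\delta^t=\mathbb E\,d(x_1^t,\dots,x_N^t)$. Each block follows the recursion of Lemma 4, with perturbations of $L^2$ norm at most $C\alpha^t$. Since the stepsizes are nonincreasing,

$$
\sum_{t<T}\alpha^t\delta^t\le C\Big(1+\sum_{t<T}(\alpha^t)^2\Big).
$$

The same recursion shows that, for $\tau\le t<\tau+P$,

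$$
\mathbb E\|y_i^t-x_k^\tau\|\le C(\delta^\tau+\alpha^\tau),\qquad\mathbb E\|x_k^\tau-x^\star\|\le C\Big(1+\sum_{r<\tau}\alpha^r\Big).
$$

Sum (12) over the period starting at $\tau$, replace $\alpha^tF_i(y_i^t)$ by $\alpha^\tau F_i(x_k^\tau)$, and use (3). This gives

$$
2\alpha^\tau\mathbb EF(x_k^\tau)\le V^\tau-V^{\tau+P}+C\alpha^\tau(\delta^\tau+\alpha^\tau)+C(\alpha^\tau-\alpha^{\tau+P})\Big(1+\sum_{r<\tau}\alpha^r\Big).
$$

Now sum over $\tau=0,P,\dots,T-P$. After exchanging the order of summation in the last term, the right-hand side is at most $C(1+\sum_{t<T}(\alpha^t)^2)$. The result follows from $P\sum_\tau\alpha^\tau\ge\sum_{t<T}\alpha^t$. ∎

### 5.3 Divergence

Fix an unbalanced periodic schedule. Take $i,M,\beta,L,\varepsilon$ from Section 5.1, and put

$$
\theta=\sqrt{\frac{\eta}{16M(L+1)}}.
$$

We build a fixed convex function that supplies the time-dependent gradients in (7). It does so by storing the phase of the schedule in additional coordinates.

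Each block $\ell$ contains a *counter* $u_\ell\in\mathbb R_+^M$, whose entries $u_\ell(r)$ are indexed by $r\in\mathbb Z_M$. For each $o\in\mathbb Z_M$, blocks 1 and 2 also contain unconstrained scalars $z_{o,1}$ and $z_{o,2}$, respectively. This defines $X$, in dimension $n=(B+2)M$. Let

$$
f_0=5\sum_{\ell,r}u_\ell(r)+\varepsilon\theta\sum_o\big(|z_{o,1}|+|z_{o,2}|\big),
$$

$$
\Gamma_o=\max_{r_1,\dots,r_B\in\mathbb Z_M}\Big\{\frac1{2M}\sum_\ell u_\ell(r_\ell)+\theta\,\beta\Big(o+\sum_\ell r_\ell\Big)(z_{o,1}-z_{o,2})\Big\},
$$

and define

$$
f_i=f_0+6\sum_\ell\max_r\big\{u_\ell(r)-u_\ell(r+1)\big\}+\sum_o\Gamma_o,\qquad f_j=f_0\quad(j\ne i). \tag{13}
$$

Each of these functions is a maximum of finitely many linear functions. The oracle returns the gradient of any active one, without noise.

All the maxima in (13) are nonnegative on $X$, since cyclic differences sum to zero and $\beta$ takes both signs. Hence every local cost has the unique minimizer $0$ on $X$, with value $0$.

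From now on, let

$$
\alpha^t=\alpha^0(t+1)^{-\gamma},\qquad\alpha^0>0,\quad0\le\gamma\le1. \tag{14}
$$

**Lemma 6.** Run Algorithm 1 on (13) from any initial condition. Almost surely, there is an offset $o\in\mathbb Z_M$ such that, for all large $t$:

1. all counters of the agents $j\ne i$ vanish;
2. counter $\ell$ of agent $i$ has exactly one nonzero entry, in a position $r_\ell^t$, and this entry is at least $\alpha^t/2$;
3. $o+\sum_\ell r_\ell^t=q^t$ in $\mathbb Z_M$.

*Proof.* Fix a block $\ell$, and call the sum of a counter's entries its mass. Suppose that agent $i$ updates this block with stepsize $\alpha$. Let $u$ be its averaged counter, and let $r$ be the selected index in $\max_r\{u(r)-u(r+1)\}$. Then $u(r+1)\le u(r)$.

Together, the functions $\Gamma_o$ contribute between $0$ and $1/2$ to each counter entry of the gradient. Thus entry $r+1$ grows by an amount in $[\alpha/2,\alpha]$, while every other entry either drops by at least $5\alpha$ or becomes zero. If one of those other entries is at least $2\alpha$, the mass drops by at least $\alpha$. Otherwise they all vanish, and the new mass is at most $3\alpha$. In both cases,

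$$
\text{new mass}\le\max\{\text{mass of }u-\alpha,\ 3\alpha\}. \tag{15}
$$

This also holds for the other agents, whose counter gradients have all entries equal to $5$.

Let $\omega^t$ be the maximum of $3\alpha^t$ and of all agents' masses in block $\ell$. By (15), it is nonincreasing. Let $t_1<t_2<\cdots$ be the starts of those periods in which every agent updates block $\ell$. Then

$$
\omega^{t_{h+1}}\le\max\{\omega^{t_h}-\alpha^{t_{h+1}},\ 3\alpha^{t_h}\}.
$$

By the strong law of large numbers, $t_h/h$ has a finite positive limit. Hence $\sum_h\alpha^{t_h}=\infty$ and $\alpha^{t_h}/\alpha^{t_{h+2}}\to1$. The first property forces $\omega^{t_{h+1}}\le3\alpha^{t_h}$ for infinitely many $h$. The second makes this inequality persist once $h$ is large. Therefore all masses are at most $4\alpha^t$ for large $t$.

From then on, an update by an agent $j\ne i$ erases its counter. An update by agent $i$ leaves a single nonzero entry, of size at least half the stepsize. This proves claims 1 and 2.

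Once these claims hold, the averaged counter of agent $i$ is $w_{ii}$ times its own, so the selected index is $r_\ell^t$. Each wake-up of $i$ therefore advances exactly one of the positions $r_\ell^t$ by one, which proves claim 3. ∎

**Theorem 3.** Let the periodic schedule be unbalanced, and run Algorithm 1 on problem (13). For every initial condition, every stepsize sequence (14) and every agent $k$,

$$
\liminf_{t\to\infty}\frac{f(x_k^t)}{\sum_{\tau<t}\alpha^\tau}\ge(\varepsilon\theta)^2>0\qquad\text{almost surely}.
$$

In particular, $f(x_k^t)\to\infty$ almost surely.

*Proof.* Let $o$ be the offset in Lemma 6. Let $\zeta^t\in\mathbb R^{N\times2}$ collect the agents' values of $(z_{o,1},z_{o,2})$. We compare $\zeta^t$ with system (7), writing $\max$ for the largest entry of a matrix.

Let $\tau$ be a multiple of $L$ beyond which Lemma 6 applies. Restart (7) from $Z^\tau=0$, using the algorithm's draws. On $[\tau,\tau+L]$, all entries of $Z^t$ have absolute value at most $L$. Put $e^t=\zeta^t-\theta\alpha^tZ^t$. Fix $t\in[\tau,\tau+L)$ and write $a=\theta\alpha^t$. We claim that

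$$
\max(\zeta^{t+1}-aZ^{t+1})\le\max e^t+a\varepsilon. \tag{16}
$$

An entry that is not updated keeps its value from $e^t$. An entry updated by an agent $j\ne i$ is at most $(We^t)_{j,\ell}+a\varepsilon$. An entry updated by agent $i$ is at most

$$
\bar e_\ell+(-1)^\ell a\xi+a\varepsilon,\qquad\bar e_\ell=(We^t)_{i,\ell},
$$

where $\xi\in[-2,2]$ is the value of $\beta$ selected in $\Gamma_o$ minus $\beta(q^t)$. If $\xi=0$, the claim follows.

If $\xi\ne0$, the selected indices differ from $(r_\ell^t)_\ell$. By Lemma 6, they lose at least $\eta\alpha^t/(4M)$ in the counter term of $\Gamma_o$. They nevertheless attain the maximum, so

$$
\theta\xi\big((W\zeta^t)_{i,1}-(W\zeta^t)_{i,2}\big)\ge\frac{\eta\alpha^t}{4M}.
$$

By the choice of $\theta$ and the bound on $Z^t$,

$$
\operatorname{sign}(\xi)(\bar e_1-\bar e_2)\ge\frac{\eta\alpha^t}{8M\theta}-2La=2a.
$$

The term $(-1)^\ell a\xi$ therefore lowers the larger of $\bar e_1,\bar e_2$, and raises the smaller by at most their difference. This proves (16).

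It follows that $\max e^{t+1}\le\max e^t+\varepsilon\theta\alpha^t+\theta L(\alpha^t-\alpha^{t+1})$. Summing over the window, and writing $Y_\tau=\max Z^{\tau+L}$, we obtain

$$
\max\zeta^{\tau+L}\le\max\zeta^\tau+\theta\alpha^\tau(Y_\tau+\varepsilon L)+2\theta L(\alpha^\tau-\alpha^{\tau+L}).
$$

The variables $Y_0,Y_L,Y_{2L},\dots$ are defined by the draws alone. They are bounded and i.i.d., with mean $-2\varepsilon L$ by Lemma 5. By the strong law and summation by parts, their averages with weights $\alpha^\tau$ converge to this mean almost surely. The last term of the inequality telescopes, and $\max\zeta^t$ increases by at most a constant within a window. Hence

$$
\max\zeta^t\le-\big(\varepsilon\theta-o(1)\big)\sum_{\tau<t}\alpha^\tau.
$$

The theorem follows from $f(x_k^t)\ge\varepsilon\theta|\zeta_{k,1}^t|$. ∎

We can now answer the question of Section 1.

**Corollary 1.** Fix $N\ge2$, $B\ge2$, the matrix $W$ and the block probabilities. For Algorithm 1 with constant stepsize $\alpha$, the following are equivalent.

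(a) For every problem, every schedule in which each agent wakes up infinitely often, and every agent $k$,

$$
\lim_{\alpha\downarrow0}\ \liminf_{t\to\infty}\ \mathbb Ef(x_k^t)=f(x^\star).
$$

(b) The same holds for polyhedral problems in dimension $2B+4$ and periodic schedules of period two.

(c) Every agent is uniform.

*Proof.* Assume (c). Applying Theorem 1 from arbitrarily late starting times gives

$$
\liminf_{t\to\infty}\mathbb Ef(x_k^t)\le f(x^\star)+29N\alpha G^2H/\eta,
$$

which proves (a). Clearly (a) implies (b). If (c) fails, Section 4.3 provides an unbalanced schedule of period two, for which $M=2$. Theorem 3 and Fatou's lemma then give $\mathbb Ef(x_k^t)\to\infty$ for every $\alpha>0$, so (b) fails. ∎

*Remark 2.* If the agents share a distribution $p$, one might try to correct for non-uniform draws by dividing block $\ell$ of the subgradient by $p_\ell$. This is Algorithm 1 in the variables $\sqrt{p_\ell}\,x_\ell$, so it also diverges on a rescaled version of (13). Algorithm 2 differs in that it rescales the averaging step as well.

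## 6 Numerical example

The effect can be computed exactly for $N=B=2$. Let $w_{ij}=1/2$ for all $i,j$, and let both agents use the probabilities $(1/3,2/3)$. Agent 1 is always awake, and agent 2 is awake at even iterations.

For a block of probability $p$, equation (2) gives $\kappa_1^0=(1-p/2)\kappa_1^1$ for the two wake-ups of agent 1. With $\beta(0)=1$ and $\beta(1)=-3/4$, the quantities of Lemma 5 are as follows.

| Block | Probability | Influence, even wake-up | Influence, odd wake-up | $S_\ell$ | Drift of (7) per period |
|---|---|---|---|---|---|
| 1 | $1/3$ | $5/11$ | $6/11$ | $48/11$ | $-1/96$ |
| 2 | $2/3$ | $2/5$ | $3/5$ | $21/10$ | $-1/42$ |

Theorem 3 turns these drifts into a problem in $\mathbb R^8$ on which the cost diverges at both agents. Any one of the following changes restores an asymptotic best-iterate error of order $\alpha$:

- agent 2 wakes up independently with probability $1/2$, so that its frequency is unchanged [1];
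- both agents draw their blocks uniformly (Theorem 1);
- both agents move only halfway to the new value when updating block 2 (Theorem 1 with $\rho=1/3$);
- agent 1 is slowed down to the pace of agent 2 (Theorem 2).

## 7 Conclusions

The free choice of block probabilities in the Distributed Block Proximal Method depends on how the agents wake up. Uniform draws tolerate every schedule, and no other choice does. For periodic schedules, balance is necessary and sufficient for convergence on all convex problems. A relaxed update removes the restriction without increasing the communication.

These results concern the Euclidean proximal mapping and schedules fixed independently of the run. The counterexamples are nonsmooth worst-case constructions with nonnegativity constraints. We do not claim that the dependence on $H/\eta$ in (8) is optimal.

## References

[1] F. Farina and G. Notarstefano, "Randomized block proximal methods for distributed stochastic big-data optimization," *IEEE Trans. Automat. Control*, vol. 66, 2021. arXiv:1905.04214.

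[2] F. Farina and G. Notarstefano, "On the linear convergence rate of the distributed block proximal method," arXiv:2003.02659.

[3] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] Q. Deng, G. Lan and A. Rangarajan, "Randomized block subgradient methods for convex nonsmooth and stochastic optimization," arXiv:1509.04609.

[5] L. Zhao, D. Chen, D. Zhu and X. Li, "Randomized coordinate subgradient method for nonsmooth composite optimization," arXiv:2206.14981.

[6] J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Automat. Control*, vol. 31, 1986.

[7] M. Assran and M. Rabbat, "Asynchronous gradient push," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[8] J. Zhang and K. You, "AsySPA: An exact asynchronous algorithm for convex optimization over digraphs," *IEEE Trans. Automat. Control*, vol. 65, 2020.

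[9] M. Even, A. Koloskova and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," arXiv:2311.00465.

[10] X. Wu, C. Liu, S. Magnússon and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.

[11] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[12] B. Johansson, M. Rabi and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, vol. 20, 2009.

[13] Z. Peng, Y. Xu, M. Yan and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[14] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[15] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.
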